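\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Testing for Essential Heterogeneity without Estimating Nuisance Functions: A Determinant Test and the Minimax Exponent}
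\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test the hypothesis of no essential heterogeneity in the marginal treatment effects model when the outcome means and the propensity score are all unknown functions. Li, Mao and Song (2026) require parametric models for all three. Our test estimates none of them: it removes them by taking determinants of small blocks of observations with nearby covariates. With $K$ continuous covariates and outcome means of H\"older smoothness $\beta>K/2$, the bootstrap test has correct asymptotic size, is consistent against every violation of the sharp testable implication, and has root-$n$ local power in every direction that violates it. The propensity score need only be measurable. A second version controls size in finite samples and attains the minimax separation exponent, for every $\beta>0$, against finite-dimensional families of marginal treatment effect curves with smooth covariate loadings. The exponent has three regimes. Against additively separable alternatives, the root-$n$ rate is uniformly attainable if and only if $\beta\ge K/2$.

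\bigskip
\noindent\textbf{Keywords:} Marginal treatment effects; Specification testing; Minimax testing; Rough design; Multiplier bootstrap
\end{abstract}

\section{Introduction}

An instrumental variables estimate describes the people whose treatment the instrument changes (Imbens and Angrist, 1994). It extends to other people with the same covariates if average gains do not vary with the unobserved resistance to treatment. Variation of this kind is called essential heterogeneity (Heckman, Urzua and Vytlacil, 2006). In its absence, the regression of the outcome on the covariates $X$ and the propensity score $P$ has the form $a(X)+b(X)P$. Li, Mao and Song (2026) (hereafter LMS) prove that this affine form is the sharp testable implication. Their main result, Theorem 3.2, gives the null distribution, consistency and local power of a projected kernel statistic. It assumes correct parametric models for $a$, $b$ and $P$, so a rejection may reflect a failure of any of them. It also leaves a subspace of departures undetected. LMS list a test of the unrestricted affine form, and an adaptive choice of scale, as open problems.

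Our first contribution is a version of their theorem with no parametric model and no undetected direction. Theorems~\ref{thm:main} and~\ref{thm:boot} give a weighted chi-squared null limit, a valid multiplier bootstrap, consistency against every non-affine regression, and nontrivial local power in every non-affine direction. They impose no smoothness on $P$, on the density of $X$, or on the law of the instruments given $X$. The local rate is $n^{-1/2}$ when $a$ and $b$ have H\"older smoothness $\beta>K/2$, where $K=\dim X$. The gain is not confined to nonparametric models. Example~\ref{ex:blind} gives essential heterogeneity, within the probit selection model of LMS, against which their test has no root-$n$ power and ours does. In exchange, we take the covariates to be bounded and continuously distributed, and the conditional fourth moment of the outcome to be bounded.

Our second contribution is to determine how much essential heterogeneity any test needs in order to detect it. Suppose that the departure from a flat marginal treatment effect (MTE) curve lies in a finite-dimensional space, with coefficients that are $s$-smooth functions of $X$, where $s\ge K/2$. Put $\nu=K/(4s)$, and $\nu=0$ if the coefficients are constant. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax separation exponent is
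\begin{equation}\label{eq:gamma}
\gamma=
\begin{cases}
\dfrac{1}{2(1+\nu)}, & \beta\ge \dfrac{K}{2(1+\nu)},\\[2ex]
\dfrac{1+2\beta}{2(1+\nu)+2K}, & 1<\beta<\dfrac{K}{2(1+\nu)},\\[2ex]
\dfrac{3\beta}{2\beta(1+\nu)+2K}, & \beta\le1 \text{ and } \beta<\dfrac{K}{2(1+\nu)}.
\end{cases}
\end{equation}
The rate $n^{-\gamma}$ is attained by a test that has level $\alpha$ at every sample size. The lower bound matches it up to a constant in the first and third regimes, and up to an arbitrarily small power of $n$ in the second. Combining scales adapts to unknown $s$ at a logarithmic cost.

There are two obstacles. The first is that local differencing cannot remove $b(X)P$ unless $P$ is known, and the observed treatment cannot be substituted for $P$ in a least squares fit because it is endogenous. A determinant is linear in each row, so the substitution is exact in conditional expectation when the rows are independent observations. The second obstacle is the lower bound. Observations with close covariates carry information that a smooth intercept and slope cannot absorb. We show that the outcome of each observation can be explained through whichever treatment arm is less crowded near it. Close pairs then become uninformative, and close triples determine the rate.

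\textbf{Related literature:} Tests of linearity in the propensity score begin with Heckman, Schmierer and Urzua (2010). The kernel statistic and its bootstrap follow Bierens (1982), Escanciano (2024) and LMS. The most general extension known to us is Escanciano (2026), who allows machine-learned nuisance functions under product-rate conditions. Wang, Osom and Zhang (2026), Lu and Song (2026) and Lapenta, Strittmatter and Vergara Merino (2026) develop related orthogonal tests. In our problem the orthogonal correction involves regressions of functions of the instruments on $X$, which cannot be estimated at any uniform rate under our assumptions. When those regressions are smooth, orthogonal tests can exploit that smoothness, and our lower bound does not apply.

The first line of \eqref{eq:gamma} is the classical nonparametric testing exponent (Ingster and Suslina, 2003; Guerre and Lavergne, 2002). Adaptation over a grid of scales appears in Horowitz and Spokoiny (2001) and, for instrumental variables, in Breunig and Chen (2024). Reading overidentification as a rank restriction goes back to Anderson and Rubin (1949), and eliminating nuisance terms by differencing is familiar from Yatchew (1997) and Bonhomme (2012).

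The closest technical precedents concern estimation of a constant regression variance. Dobriban, Mukherjee, Robins and Wang (2026) and Aronow and Lopatto (2026) correct close-pair differences using polynomial approximation on a coarser scale, and the latter prove a nearly matching lower bound by moment matching. We borrow the use of two scales from this work. Priors that couple the design with the regression appear in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) and in Kennedy, Balakrishnan, Robins and Wasserman (2024). None of these papers has an endogenous regressor with an unknown functional coefficient, which is what calls for the determinant and the two-arm interpolation used here.

\textbf{Organization of the paper:} Section~\ref{sec:framework} derives the block restriction. Section~\ref{sec:procedure} studies the statistic and its bootstrap. Section~\ref{sec:rates} establishes the minimax exponent, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Supplement~\ref{sec:proofs}.

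\section{Testing Framework}\label{sec:framework}

\subsection{The MTE Model and the Affine Null}

We observe $n$ independent copies of $(Y,D,Z)$, where $D\in\{0,1\}$ and $Z=(X,Z_0)\in[0,1]^K\times[0,1]^L$. The instruments $Z_0$ may be discrete or continuous, and unbounded instruments can be mapped monotonically into $[0,1]$. Write $P=P(Z)=\Pr(D=1\mid Z)$.

\begin{assumption}[MTE Model]\label{ass:mte}
$Y=DY(1)+(1-D)Y(0)$ with integrable potential outcomes, $D=\one\{P\ge U_D\}$, $U_D\mid X\sim\mathrm{Uniform}[0,1]$, and $(Y(0),Y(1),U_D)$ is independent of $Z_0$ given $X$.
\end{assumption}

Let $\mu_d(x)=\E[Y(d)\mid X=x]$, $\Delta=\mu_1-\mu_0$ and $\MTE(x,u)=\E[Y(1)-Y(0)\mid X=x,U_D=u]$. Assumption~\ref{ass:mte} gives (Heckman and Vytlacil, 2005)
\begin{equation}\label{eq:liv}
\E[Y\mid Z]=\mu_0(X)+\Delta(X)P+\int_0^P\{\MTE(X,u)-\Delta(X)\}\,du .
\end{equation}
There is no essential heterogeneity when $\MTE(x,u)=\Delta(x)$. In that case
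\begin{equation}\label{eq:aff}
H_0^{\mathrm{aff}}:\quad \E[Y\mid Z]=a(X)+b(X)P\quad\text{a.s., for some measurable }a,b .
\end{equation}
The right side of \eqref{eq:liv} depends on $Z$ only through $(X,P)$. Hence \eqref{eq:aff} is the restriction shown to be sharp in Proposition 2.1 of LMS.

Fix a constant $C_0\ge1$. For $\beta>0$, let $\mathcal C^\beta$ be the set of functions on $[0,1]^K$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $C_0$, and whose derivatives of that order are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. The null class is
\[
\cP_0=\big\{\text{laws satisfying \eqref{eq:aff} with } a,b\in\mathcal C^\beta \text{ and } \E[Y^4\mid Z]\le C_0\big\}.
\]
It places no restriction on the law of $(D,Z)$. Limit distributions and power will use the following condition. A dyadic cube is a cell of the regular grid of side $2^{-j}$ on $[0,1]^K$ for some $j\ge0$, and $|A|$ denotes volume.

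\begin{assumption}[Design]\label{ass:design}
(i) Every dyadic cube $A$ has either $\Pr(X\in A)=0$ or $C_0^{-1}|A|\le\Pr(X\in A)\le C_0|A|$. (ii) $\Var(P\mid X)>0$ a.s.
\end{assumption}

Part (i) holds for every density between $C_0^{-1}$ and $C_0$, and it allows holes in the support. It implies that $X$ has a density $f$ with values in $\{0\}\cup[C_0^{-1},C_0]$.

\subsection{From the Null to a Restriction without Nuisance Functions}\label{sec:blocks}

Take three observations with the same covariates. Given their instruments, the determinant with rows $(1,D_i,Y_i)$ has mean equal to the determinant with rows $(1,P_i,\E[Y_i\mid Z_i])$. This mean is zero exactly when three points of the regression curve are collinear. We extend this observation to continuous covariates.

Let $\phi(\xi)$ be the vector of the $J$ monomials in $\xi\in[0,1]^K$ of degree at most $\lceil\beta\rceil-1$, and put $m=2J+1$. For $m$-tuples $\xi=(\xi_i)$, $p=(p_i)$ and $y=(y_i)$, define
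\[
\cD(\xi,p,y)=\det\big[\,\phi(\xi_i)^\top,\ p_i\,\phi(\xi_i)^\top,\ y_i\,\big]_{i=1}^m .
\]
Choose $\ell,t\in\{1,\frac12,\frac14,\dots\}$. Call the dyadic cubes of side $\ell$ \emph{cells} and those of side $t\ell$ \emph{subcells}. Let $\xi_i\in[0,1]^K$ be the position of $X_i$ in its cell, after rescaling the cell to the unit cube.

In each cell, list the observations in their original order and cut the list into \emph{blocks} of $m$, discarding the remainder. A block $B$ is \emph{retained}, written $I_B=1$, if its first three members lie in one subcell. When $t=1$ every block is retained. Numbering the members of $B$ from $1$ to $m$, set
\[
e_B=\cD(\xi,D,Y),\qquad W_B=(\xi_i,Z_i)_{i\le m}\in[0,1]^{m(2K+L)} .
\]
The orders of the number of retained blocks and of the bias are, respectively,
\[
N=nt^{2K},\qquad \epsilon_n=\ell^\beta t^{\bar\beta},\qquad\text{where }\bar\beta=\min(\beta,1).
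\]

We describe limits, when either $t\equiv1$ or $t\to0$, through a \emph{limit block}. Draw $x$ from the law of $X$, and then draw $m$ independent observations from the conditional law given $X=x$. Independently, draw $\xi_1,\dots,\xi_m$ i.i.d.\ uniform on $[0,1]^K$. If $t\to0$, replace $\xi_2$ and $\xi_3$ by $\xi_1$. Write $\E^\circ$ for the resulting expectation, and $e,W$ for the analogues of $e_B,W_B$. For a function $R$ of $Z$, we abbreviate $\cD(\xi,(P(Z_i)),(R(Z_i)))$ to $\cD(\xi,P,R)$.

\begin{prop}\label{prop:block}
(i) \emph{(Necessity.)} There is a constant $C_1$, depending only on $(K,\beta,C_0)$, such that for every law in $\cP_0$ and every retained block,
\[
\big|\E[e_B\mid Z_1,\dots,Z_n]\big|\le C_1\epsilon_n,\qquad \E[e_B^4\mid Z_1,\dots,Z_n]\le C_1^4 .
\]
(ii) \emph{(Sharpness.)} Let Assumption~\ref{ass:design}(ii) hold and let $R$ be a bounded function of $Z$. Then $\E^\circ[\cD(\xi,P,R)^2]=0$ if and only if $R=a(X)+b(X)P$ a.s.\ for some measurable $a,b$.
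\end{prop}

By part (i), $e_B$ is an observable residual that is nearly centered whatever the first stage. By part (ii), passing to blocks hides no departure from \eqref{eq:aff}. We call a function $R$ \emph{affine} if it has the form in part (ii).

\section{Testing Procedure}\label{sec:procedure}

\subsection{A Determinant Kernel Test Statistic}

Let $k(w,w')=\exp(-|w-w'|^2)$, with reproducing kernel Hilbert space $\Hk$ on $[0,1]^{m(2K+L)}$. The statistic is
\begin{equation}\label{eq:T}
T_n=\frac1N\sum_{B,B'}I_BI_{B'}\,e_B\,k(W_B,W_{B'})\,e_{B'} .
\end{equation}
It contains no estimated parameter. Let $\mathbb G$ be a centered Gaussian element of $\Hk$ with covariance operator $\Sigma$, and define the drift $\boldsymbol\delta_R$, by
\[
\Sigma=m^{-1}\E^\circ\big[e^2\,k(W,\cdot)\otimes k(W,\cdot)\big],\qquad
\boldsymbol\delta_R=m^{-1}\E^\circ\big[\cD(\xi,P,R)\,k(W,\cdot)\big].
\]

\begin{assumption}[Tuning]\label{ass:tuning}
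$\ell\to0$, $n\ell^K\to\infty$, $N\to\infty$, $N\epsilon_n^2\to0$, and either $t\equiv1$ or $t\to0$.
\end{assumption}

For local alternatives, start from a law in $\cP_0$ and replace $Y$ by a variable $Y^{(n)}$ on the same probability space such that
\[
H_{1n}:\quad \E[Y^{(n)}\mid Z]=\E[Y\mid Z]+R(Z)/\sqrt N .
\]
Here $R$ is bounded, $\E[(Y^{(n)})^4\mid Z]$ is uniformly bounded, and $\E(Y^{(n)}-Y)^2\to0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:design} and~\ref{ass:tuning} hold, and let $\E[Y^4\mid Z]\le C_0$.

(i) \emph{(Null distribution)} For a law in $\cP_0$, $T_n\to_d\|\mathbb G\|^2=\sum_j\lambda_j\chi^2_{1,j}$, where the $\lambda_j$ are the eigenvalues of $\Sigma$ and the chi-squared variables are independent.

(ii) \emph{(Consistency)} For every law that violates \eqref{eq:aff}, $T_n/N$ converges in probability to a positive constant.

(iii) \emph{(Local power)} Under $H_{1n}$, $T_n\to_d\|\mathbb G+\boldsymbol\delta_R\|^2$, and $\boldsymbol\delta_R=0$ if and only if $R$ is affine.
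\end{theorem}

Parts (ii) and (iii) of Theorem 3.2 in LMS give no power against departures in the span of the parametric scores. That span can contain essential heterogeneity.

\begin{example}[A direction removed by the projection]\label{ex:blind}
Let $P=\Phi(Z^\top\pi)$ be continuously distributed given $X$, let $\Delta(X)\ne0$ with positive probability, and consider
\[
\MTE_n(x,u)=\Delta(x)+n^{-1/2}\Delta(x)\{1-\Phi^{-1}(u)^2\}.
\]
By \eqref{eq:liv}, the direction is
\[
R=\Delta(X)\,\Phi^{-1}(P)\,\Phi'(\Phi^{-1}(P))=\Delta(X)\,\pi^\top\partial_\pi P .
\]
This is a linear combination of the first-stage scores of the LMS residual. Their projection annihilates it, so their limiting local power equals the level. But $R$ is not affine, because $p\mapsto\Phi^{-1}(p)\Phi'(\Phi^{-1}(p))$ is analytic and nonlinear. Hence $\boldsymbol\delta_R\neq0$.
\end{example}

\subsection{Bootstrap Calibration and Implementation}

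\begin{algorithm}\label{alg:boot}
Given $\beta$, $\ell$, $t$ and a level $\alpha\in(0,1)$:
\begin{enumerate}
\item Form the blocks, compute $e_B$ for those retained, and compute $T_n$.
\item Let $T_n^*$ be \eqref{eq:T} with $e_B$ replaced by $V_Be_B$, where the $V_B$ are standard normal variables independent of each other and of the data.
\item Reject if $T_n$ exceeds the $1-\alpha$ quantile of $T_n^*$ given the data.
\end{enumerate}
\end{algorithm}

\begin{remark}[Choice of scales]
If $\beta>K/2$, take $t=1$ and $n^{-1/K}\ll\ell\ll n^{-1/(2\beta)}$. Then $N=n$, and $H_{1n}$ is a root-$n$ sequence. If $\beta\le K/2$, Assumption~\ref{ass:tuning} allows $N$ to grow at any rate $o(n^{(\bar\beta+2\beta)/(\bar\beta+K)})$, provided that $n\ell^K\to\infty$ slowly enough. The local rate $N^{-1/2}$ then comes arbitrarily close to $n^{-\gamma}$ with $\nu=0$.
\end{remark}

\begin{theorem}\label{thm:boot}
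Suppose, in addition to the conditions of Theorem~\ref{thm:main}, that $Y$ is not a.s.\ a function of $(X,D)$. The rejection probability of Algorithm~\ref{alg:boot} tends to $\alpha$ in case (i) and to one in case (ii). In case (iii) it tends to a limit strictly above $\alpha$ for every $R$ that is not affine.
\end{theorem}

\section{Minimax Rates}\label{sec:rates}

\subsection{A Test with Finite-Sample Size Control}

Fix a finite vector $\eta$ of bounded, mean-zero, orthonormal functions on $(0,1)$, and let $g(p)=\int_0^p\eta(u)\,du$. Legendre polynomials give polynomial MTE curves. Fix $s\in[K/2,\infty]$ and $\delta>0$. By convention $\mathcal C^\infty$ consists of the constants bounded by $C_0$, so that $s=\infty$ is the additively separable case.

Let $\cP_1(\rho)$ be the set of laws that satisfy Assumptions~\ref{ass:mte} and~\ref{ass:design} and the following conditions.
\begin{enumerate}
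\item[(a)] $\mu_0,\Delta\in\mathcal C^\beta$ and $\E[Y^4\mid Z]\le C_0$.
\item[(b)] $\MTE(x,u)=\Delta(x)+\theta(x)^\top\eta(u)$, where the coordinates of $\theta$ lie in $\mathcal C^s$ and $\E|\theta(X)|^2\ge\rho^2$.
\item[(c)] The covariance matrix of $(P,g(P)^\top)^\top$ given $X$ has smallest eigenvalue at least $C_0^{-1}$.
\item[(d)] $|P-P_0|\le\delta$ for some $C_0$-Lipschitz function $P_0:[0,1]^{K+L}\to[0,1]$.
\end{enumerate}
The separation in (b) measures essential heterogeneity directly, since $\E|\theta(X)|^2=\E\Var\{\MTE(X,U_D)\mid X\}$. Condition (c) says that the instruments trace out the curvature. Condition (d) lets the first stage have an arbitrary rough component of small but fixed size. The test uses neither $P_0$ nor $\eta$.

Call the dyadic cubes of side $h\ge\ell$ \emph{bins}. Let $W_B^h$ be $W_B$ with each $X_i$ replaced by its rescaled position in its bin, and let $N_j$ be the number of retained blocks in bin $j$. The test rejects when $U_n>\hat c_\alpha$, where
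\begin{align}
U_n&=\sum_j\ \sum_{B\ne B'\text{ in bin }j}I_BI_{B'}\,e_B\,k(W_B^h,W_{B'}^h)\,e_{B'},\label{eq:U}\\
\hat c_\alpha&=C_1^2\bigg[\epsilon_n^2\sum_jN_j^2+\alpha^{-1/2}\Big(2\sum_jN_j^2+4\epsilon_n^2\sum_jN_j^3\Big)^{1/2}\bigg].\notag
\end{align}
Let $\rho_n=n^{-\gamma}$, with $\gamma$ from \eqref{eq:gamma} and $\nu=K/(4s)$. Choose dyadic scales
\begin{equation}\label{eq:tune}
\ell\asymp n^{-1/K},\qquad t\asymp\min\big\{1,(\rho_nn^{\beta/K})^{1/\bar\beta}\big\},\qquad h\asymp\rho_n^{1/s},
\end{equation}
with $h=1$ if $s=\infty$.

\begin{theorem}\label{thm:upper}
(i) \emph{(Size)} For every $n$, every choice of $(\ell,t,h)$ and every law in $\cP_0$,
\[
\Pr(U_n>\hat c_\alpha\mid Z_1,\dots,Z_n)\le\alpha .
\]
(ii) \emph{(Uniform power)} There are $\delta_0>0$ and $C<\infty$ such that, if $\delta\le\delta_0$ and \eqref{eq:tune} holds, then
\[
\sup_{\cP_1(\Lambda\rho_n)}\Pr(U_n\le\hat c_\alpha)\le\frac{C}{\sqrt\alpha\,\Lambda^2}+o(1),
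\]
uniformly in $\alpha\in(0,1)$ and $\Lambda>0$.
\end{theorem}

\begin{corollary}[Adaptation]\label{cor:adapt}
Take $\ell\asymp n^{-1/K}$. Run the test \eqref{eq:U} at level $\alpha/(1+\log_2n)^2$ for all dyadic $t,h\in[1/n,1]$ with $h\ge\ell$, and reject if any of these tests rejects. This test has level $\alpha$ on $\cP_0$. For every $s$ and $\eta$, and every $\delta$ below the corresponding $\delta_0$, its power tends to one uniformly on $\cP_1(\Lambda_n\rho_n)$ whenever $\Lambda_n/\sqrt{\log n}\to\infty$.
\end{corollary}

\subsection{A Lower Bound for All Tests}

\begin{theorem}\label{thm:lower}
Let $C_0$ be sufficiently large, depending on $K$ and $\eta$. Fix any $\delta>0$ and $\kappa\in(0,1)$. There is $c>0$ with the following property. Put $\underline\rho_n=cn^{-\gamma}$ in the first and third regimes of \eqref{eq:gamma}, and $\underline\rho_n=cn^{-\gamma-\kappa}$ in the second. Every sequence of tests with $\limsup_n\sup_{\cP_0}\Pr(\mathrm{reject})\le\alpha$ satisfies
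\[
\limsup_n\ \inf_{\cP_1(\underline\rho_n)}\Pr(\mathrm{reject})\le\alpha+\kappa .
\]
\end{theorem}

The bound does not rely on irregular members of $\cP_0$. The null laws in its proof belong to $\cP_1(0)$ with $\theta=0$, and they have binary outcomes and a continuously distributed propensity score. Theorems~\ref{thm:upper} and~\ref{thm:lower} together identify $\gamma$ as the minimax exponent for $0<\delta\le\delta_0$. It does not depend on the number of instruments. For $s=\infty$, it equals $1/2$ exactly when $\beta\ge K/2$.

\section{Conclusion}\label{sec:conclusion}

The sharp implication of no essential heterogeneity can be tested without a model for, or an estimate of, the outcome means or the propensity score. Block determinants give a bootstrap test with no undetected direction, and a finite-sample test with the optimal separation exponent.

Several questions remain. In the second regime of \eqref{eq:gamma} we determine the exponent but not the subpolynomial factor. The minimax results require $s\ge K/2$ and a finite-dimensional shape in $u$, although Theorem~\ref{thm:main} requires neither. The analyst must supply $\beta$, and also $C_0$ for the finite-sample test. Finally, our results concern rates and not constants. The block size grows quickly with $K$ and $\beta$, and we have not studied numerical performance.

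\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters of the problem. We write $Z^n=(Z_1,\dots,Z_n)$. We use the universality of the Gaussian kernel: on a compact set, $\Hk$ is dense in the continuous functions for the supremum norm (Steinwart, 2001).

\subsection{Proofs for Section~\ref{sec:framework}}

Put $\mathcal V(\xi)=\det[\phi(\xi_2),\phi(\xi_4),\dots,\phi(\xi_{2J})]\cdot\det[\phi(\xi_3),\phi(\xi_5),\dots,\phi(\xi_{2J+1})]$.

\begin{lemma}\label{lem:det}
Fix $\xi$, and let $(p_i,y_i)$, $i\le m$, be independent pairs with $p_i\in[0,1]$ and $\E y_i^2<\infty$. Then
\[
\E\,\cD(\xi,p,y)^2\ \ge\ \mathcal V(\xi)^2\,\prod_{j=1}^J\Var(p_{2j})\ \inf_{a,b\in\mathbb R}\E(y_1-a-bp_1)^2 .
\]
\end{lemma}

\begin{proof}
Given rows $2,\dots,m$, the determinant is $Fy_1$ plus an affine function of $p_1$, where $F$ is the cofactor of $y_1$. Its second moment is therefore at least $\E F^2$ times the infimum. The cofactor is a multilinear polynomial of degree $J$ in $p_2,\dots,p_m$. By Laplace expansion, its coefficient on $p_2p_4\cdots p_{2J}$ is $\pm\mathcal V(\xi)$. Centering the $p_i$ does not change coefficients of top degree, and distinct multilinear monomials in the centered variables are orthogonal. Thus $\E F^2\ge\mathcal V(\xi)^2\prod_j\Var(p_{2j})$.
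\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
(i) The moment bound follows from $|e_B|\le C\sum_{i\in B}|Y_i|$. The blocks are determined by $Z^n$, and the rows are independent given $Z^n$. By multilinearity,
\begin{equation}\label{eq:mean}
\E[e_B\mid Z^n]=\cD(\xi,P,\bar y),\qquad \bar y(Z)=\E[Y\mid Z].
\end{equation}
Under the null, subtract from the last column the combination of the other columns given by the Taylor polynomials of $a$ and $b$ at $X_1$. The remaining entries are $O((t\ell)^\beta)$ in the first three rows and $O(\ell^\beta)$ in the others. All their cofactors are bounded.

The cofactor of a last-column entry in row $i>3$ contains the first three rows of $[\phi^\top,P\phi^\top]$. If $\xi_1=\xi_2=\xi_3$, these rows span at most two dimensions and the cofactor vanishes. The cofactor is Lipschitz in $\xi$, so it is $O(t)$ in a retained block. The mean is therefore at most $C\ell^\beta(t^\beta+t)\le C_1\epsilon_n$ in absolute value.

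(ii) All members of the limit block have the same covariates. If $R$ is affine, the last column is a combination of the columns $(1)_i$ and $(P_i)_i$, and the determinant vanishes. Conversely, $\mathcal V(\xi)\ne0$ a.s., because each of its factors is a nonzero polynomial in independent uniform variables. Apply Lemma~\ref{lem:det} given $(x,\xi)$. If $\E^\circ\cD^2=0$, the least squares regression of $R$ on $(1,P)$ given $X=x$ has zero residual for almost every $x$. Its coefficients are measurable in $x$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:procedure}}

For a cell $A$, let $p_A=\Pr(X\in A)$ and let $n_A$ be its number of observations. Given the cell labels of all observations, the blocks are independent, and the members of a block in $A$ are i.i.d.\ from the law given $X\in A$. Write $\E_A$ for expectation over such a block. Assumption~\ref{ass:design}(i) gives
\begin{equation}\label{eq:keep}
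ct^{2K}\le\E_A[\,I\mid\text{any one member}\,]\le Ct^{2K}\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:lln}
Let Assumptions~\ref{ass:design}(i) and~\ref{ass:tuning} hold. Let $u$ be continuous, and let $v_1,\dots,v_m$ be functions of one observation with $\E[v_i^2\mid Z]$ bounded. Let $F_B=u(W_B)\prod_iv_i$, with $v_i$ evaluated at the $i$th member of $B$. Then $N^{-1}\sum_BI_BF_B\to_p m^{-1}\E^\circ F$.
\end{lemma}

\begin{proof}
By \eqref{eq:keep}, $N^{-1}\sum_BI_B\prod_i|v_i|$ has bounded mean. By the Stone--Weierstrass theorem we may therefore take $u$ to be a monomial. After absorbing its factors in $Z_i$ into $v_i$, we may take $u=u(\xi)$.

Given the cell labels, the average has variance $O(1/N)$ and mean $N^{-1}\sum_A\lfloor n_A/m\rfloor\E_A[IF]$, where $|\E_A[IF]|\le Ct^{2K}$. Moreover,
\[
\E\sum_A\big|\lfloor n_A/m\rfloor-np_A/m\big|\le\ell^{-K}+(n\ell^{-K})^{1/2}=o(n).
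\]
It remains to show that $t^{-2K}\sum_Ap_A\E_A[IF]\to\E^\circ F$.

Let $\bar v_i(x)=\E[v_i\mid X=x]$, which is bounded, and let a subscript $\ell$ denote averaging over cells. Pick a cell uniformly at random, and then $m$ uniform points $x_i$ in it, conditioned on the first three sharing a subcell. The sum in question equals
\[
\E\Big[u(\xi)\,f_\ell(x_1)^{1-m}\prod_i(f\bar v_i)(x_i)\Big].
\]
Here $f_\ell^{1-m}$ is read as zero on cells of probability zero, and it is bounded. Each $x_i$ is uniform on $[0,1]^K$, and $(f\bar v_i)_\ell\to f\bar v_i$ in $L^1$ and a.e. We may thus replace each $f\bar v_i$ by its cell average at a cost of $o(1)$. Since $\xi$ is independent of the cell, the result is $\E u(\xi)\int f_\ell^{1-m}\prod_i(f\bar v_i)_\ell$. The integrand is bounded by $Cf_\ell$, and the law of $\xi$ converges to its law in the limit block. By dominated convergence the limit is $\E^\circ u(\xi)\int f\prod_i\bar v_i=\E^\circ F$.
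\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T_n=\|S_n\|^2$, where $S_n=N^{-1/2}\sum_BI_Be_Bk(W_B,\cdot)$. After expanding determinants, Lemma~\ref{lem:lln} applies to each of $1$, $e_B$, $e_B^2$, $\E[e_B^2\mid Z^n]$ and $\cD(\xi,P,R)$, multiplied by any continuous function of $W_B$. The set of features $k(w,\cdot)$ is compact in $\Hk$. So if $\mathsf P_r$ is the projection on the first $r$ elements of an orthonormal basis,
\begin{equation}\label{eq:tail}
\sup_w\|(\mathrm{Id}-\mathsf P_r)k(w,\cdot)\|\to0\quad\text{as }r\to\infty .
\end{equation}

(i) By Proposition~\ref{prop:block}(i), $\|\E[S_n\mid Z^n]\|=O_p(\epsilon_n\sqrt N)=o_p(1)$. For $u\in\Hk$, the variable $\langle S_n,u\rangle$ is a sum of independent terms given $Z^n$. Its conditional variance converges in probability to $m^{-1}\E^\circ[e^2u(W)^2]=\langle\Sigma u,u\rangle$. The conditional fourth moments of the terms sum to $O_p(1/N)$. Lyapunov's theorem gives convergence of all finite-dimensional projections. The conditional variance of $(\mathrm{Id}-\mathsf P_r)S_n$ is at most the square of the supremum in \eqref{eq:tail} times $C_1^2N^{-1}\sum_BI_B=O_p(1)$. Hence $S_n\to_d\mathbb G$.

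(ii) Lemma~\ref{lem:lln} and \eqref{eq:tail} give $S_n/\sqrt N\to_p\boldsymbol\delta_{\bar y}$. For bounded $R$, $\cD(\xi,P,R)$ is a bounded function of $W$. By universality, $\boldsymbol\delta_R=0$ if and only if this function vanishes a.s. By Proposition~\ref{prop:block}(ii), that happens if and only if $R$ is affine. Take $R=\bar y$.

(iii) Let $S_n'$ be computed from $Y^{(n)}$, and let $\tilde e_B=\cD(\xi,D,Y^{(n)}-Y)$. By \eqref{eq:keep},
\begin{equation}\label{eq:diff}
\E\Big[N^{-1}\sum_BI_B\tilde e_B^2\Big]\le C\,\E(Y^{(n)}-Y)^2\to0 .
\end{equation}
Thus $S_n'-S_n$ is within $o_p(1)$ of its mean given $Z^n$. By \eqref{eq:mean}, that mean is $N^{-1}\sum_BI_B\cD(\xi,P,R)k(W_B,\cdot)$. It converges to $\boldsymbol\delta_R$ by Lemma~\ref{lem:lln} and \eqref{eq:tail}. The last assertion was proved in (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Assumption~\ref{ass:design}(ii) implies $\Var(D\mid X)>0$ a.s. Lemma~\ref{lem:det} with $(p_i,y_i)=(D_i,Y_i)$ then gives $\E^\circ e^2>0$, so $\Sigma\ne0$. The distribution function of $\|\mathbb G\|^2$ is therefore continuous and strictly increasing on $[0,\infty)$. Let $c_\alpha$ be its $1-\alpha$ quantile.

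Given the data, $T_n^*$ is the squared norm of a centered Gaussian element with covariance $N^{-1}\sum_BI_Be_B^2k(W_B,\cdot)\otimes k(W_B,\cdot)$. Under any fixed law, Lemma~\ref{lem:lln} and \eqref{eq:tail} show that the conditional law of this element converges weakly, in probability, to that of $\mathbb G$. By \eqref{eq:diff} the same holds under $H_{1n}$. The bootstrap quantile thus converges to $c_\alpha$, which settles cases (i) and (ii).

In case (iii), use an orthonormal eigenbasis of $\Sigma$ to write the limit of $T_n$ as $\sum_j(\sqrt{\lambda_j}G_j+d_j)^2$. The $G_j$ are independent standard normal, and some $d_i$ is nonzero. Setting $d_j=0$ for all $j\ne i$ makes the sum stochastically smaller. Setting $d_i=0$ as well strictly lowers the probability of exceeding $c_\alpha$. If $\lambda_i>0$, this is because the other terms sum to less than $c_\alpha$ with positive probability, and a shifted normal gives strictly less mass to every symmetric interval. If $\lambda_i=0$, it is because the distribution function is strictly increasing.
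\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}: The Upper Bound}

We use the following fact. If $w$ is a polynomial of bounded degree on a cube $A$, and $E\subset A$ has $|E|\ge c|A|$, then
\begin{equation}\label{eq:remez}
\int_Ew^2\ge c'|A|\sup_Aw^2 .
\end{equation}
Indeed, polynomials of bounded degree and unit supremum norm on the unit cube form a compact set, and each has a zero set of volume zero. So the volume of $\{|w|\le r\}$ tends to zero with $r$, uniformly in $w$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Condition on $Z^n$, and split each $e_B$ into its mean and a centered part. This splits $U_n$ into a constant, a linear term and a quadratic term, the last two being uncorrelated. By Proposition~\ref{prop:block}(i) and $0<k\le1$, the constant is at most $C_1^2\epsilon_n^2\sum_jN_j^2$. The two variances are at most $4C_1^4\epsilon_n^2\sum_jN_j^3$ and $2C_1^4\sum_jN_j^2$. Apply Chebyshev's inequality.

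(ii) We may assume that $n$ and $\Lambda$ exceed large constants.

\emph{Step 1: Orders of magnitude.} Let $Q=h^{-K}$ and $\bar N=N/Q$. In the second and third regimes,
\[
\gamma=\frac{\bar\beta+2\beta}{2\bar\beta(1+\nu)+2K},
\]
which lies strictly between $\beta/K$ and $1/(2+2\nu)$. Substituting \eqref{eq:tune} gives, in all three regimes,
\begin{equation}\label{eq:orders}
\epsilon_n\le C\rho_n,\qquad N\asymp\rho_n^{-2-2\nu},\qquad Q\asymp\rho_n^{-4\nu}\le n^{2/3}.
\end{equation}
The last inequality uses $\nu\le1/2$. Hence $\bar N\to\infty$ and $Q\bar N\rho_n^2\asymp\sqrt Q$.

\emph{Step 2: Every bin has enough blocks.} Ignore bins of probability zero. Each remaining bin contains at least $cnh^K$ cells of positive probability. Each such cell has $np_A\asymp1$, so it contains a block with probability at least $c$. The indicators $\one\{n_A\ge m\}$ are negatively associated and obey Chernoff's bound (Dubhashi and Ranjan, 1998). Since $nh^K\ge cn^{1/3}$, the following event has probability $1-o(1)$, uniformly over $\cP_1(0)$: every bin holds at most $Cnh^K$ observations, and its cells that contain a block have total volume at least $ch^K$. From now on we condition on cell labels in this event.

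\emph{Step 3: The signal in one bin.} On bin $j$, write the Taylor polynomial of $\theta$ as $\omega_j\bar\theta$, with $\omega_j\ge0$ and $\sup|\bar\theta|=1$ on the bin. The Taylor remainder is $O(\rho_n)$, and it is zero if $s=\infty$. Let $F=\cD(\xi,P,\bar\theta^\top g(P))$. By \eqref{eq:liv}, \eqref{eq:mean} and the proof of Proposition~\ref{prop:block}(i), a retained block has
\[
\E[e_B\mid Z^n]=\omega_jF+O(\rho_n).
\]
Put $\Xi_B=I_Be_Bk(W_B^h,\cdot)$. By \eqref{eq:keep},
\begin{equation}\label{eq:Xi}
\|\E\Xi_B\|\le Ct^{2K}(\omega_j+\rho_n),\qquad \E\|\Xi_B\|^2\le Ct^{2K}.
\end{equation}

Lemma~\ref{lem:det} and condition (c) give $\E_A[F^2\mid X_1,\dots,X_m]\ge c\,\mathcal V(\xi)^2|\bar\theta(X_1)|^2$. By \eqref{eq:remez}, $\E_A(w^\top\phi(\xi_i))^2\ge c|w|^2$ for every vector $w$. Apply this successively to the columns $\phi(\xi_4),\dots,\phi(\xi_m)$ in $\mathcal V$. Since $\phi(\xi_2)$ and $\phi(\xi_3)$ each have a coordinate equal to one, we obtain $\E_A[\mathcal V^2\mid X_1,X_2,X_3]\ge c$. With \eqref{eq:keep} and \eqref{eq:remez}, it follows that
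\[
\E_A[IF^2]\ge ct^{2K}\sup_A|\bar\theta|^2 .
\]
By Step 2 and \eqref{eq:remez} applied to the bin, the sum of these bounds over the blocks of the bin is at least $c\bar N$.

Let $F_0$ be $F$ with $P_0$ in place of $P$. Then $|F-F_0|\le C\delta$. As functions of $W^h$, the possible $F_0$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and universality, for any $\delta_0\in(0,1)$ there is $u\in\Hk$ with $|u-F_0|\le\delta_0$ and $\|u\|\le C(\delta_0)$. Let $\mathbf S_j=\sum_{B\text{ in bin }j}\E\Xi_B$. For $\delta\le\delta_0$,
\[
\langle\mathbf S_j,u\rangle=\sum_B\E\big[I_B\{\omega_jF+O(\rho_n)\}\,u(W_B^h)\big]\ge\bar N\{(c-C\delta_0)\omega_j-C\rho_n\},
\]
where $c$ and $C$ do not depend on $\delta_0$. Fix $\delta_0\le c/(2C)$. With new constants,
\begin{equation}\label{eq:signal}
\|\mathbf S_j\|\ge\bar N(c\,\omega_j-C\rho_n).
\end{equation}

\emph{Step 4: Moments.} Let $\Gamma^2=\sum_j\omega_j^2$. Condition (b) gives $\Lambda^2\rho_n^2\le C\Gamma^2/Q+C\rho_n^2$. Hence $\Gamma^2\ge c\Lambda^2Q\rho_n^2$, and $\bar N\Gamma^2\ge c\Lambda^2\sqrt Q$ by Step 1. The statistic is the sum of $\langle\Xi_B,\Xi_{B'}\rangle$ over pairs of distinct blocks in a common bin. By \eqref{eq:Xi}, \eqref{eq:signal} and the decomposition used in (i),
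\[
\E U_n=\sum_j\|\mathbf S_j\|^2-\sum_B\|\E\Xi_B\|^2\ge c\bar N^2\Gamma^2,\qquad
\Var U_n\le C(\bar N^3\Gamma^2+Q\bar N^2).
\]
Chebyshev's inequality gives $\Pr(U_n\le\E U_n/2)\le C\Lambda^{-2}$.

Each $N_j$ is a sum of independent indicators with total mean at most $C\bar N$, so $\E N_j^r\le C\bar N^r$ for $r\le3$. By \eqref{eq:orders}, $\E\hat c_\alpha\le C\alpha^{-1/2}\bar N\sqrt Q$. Markov's inequality gives $\Pr(\hat c_\alpha\ge\E U_n/2)\le C\alpha^{-1/2}\Lambda^{-2}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
There are at most $(1+\log_2n)^2$ tests, so the level follows from Theorem~\ref{thm:upper}(i). One of them satisfies \eqref{eq:tune}. By Theorem~\ref{thm:upper}(ii), it fails to reject with probability at most $C\Lambda_n^{-2}\log n+o(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}: The Lower Bound}

We first construct a family of laws on a single cell. We then find priors on this family under which the null and the alternative agree, except when the covariates in the cell are unusually clustered. Finally we combine the cells. In this subsection $\ell$ and $t$ are parameters of the construction, and constants may depend on $\delta$, $\kappa$ and a fixed integer $M\ge3$.

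\medskip\noindent\emph{Laws on one cell.}
We use one instrument $z\in[u_0,1-u_0]$ and set the others to zero. The functions $1,p,g(p)$ are linearly independent on $[0,1]$. We can therefore fix $u_0>0$ so that $(z,g(z)^\top)$ has a nonsingular covariance matrix when $z$ is uniform on $[u_0,1-u_0]$.

An observation is $o=(\xi,z,d,y)$, with $\xi\in[0,1]^K$, $d\in\{0,1\}$ and $y\in\{-1,1\}$. The reference measure is the uniform distribution of $(\xi,z,y)$ times counting measure in $d$. Let $\mathcal A$ be the algebra of Borel functions $w(\xi,z)$ with finite norm $\|w\|=\sup|w|+\sup_\xi\operatorname{Lip}w(\xi,\cdot)$. Let $0<\varrho\le\tau$ be small. For $v=(v_0,v_1,v_2)\in\mathcal A^3$ and a pair $\mu=(\mu_0,\mu_1)$ of polynomials in $\xi$ of degree at most $M$, define
\[
G_\mu[v](o)=v_d(\xi,z)\{1+y\mu_d(\xi)\}+\tau y(2d-1)v_2(\xi,z).
\]
This is linear in $v$. Call $\lambda=(v,\mu)$ \emph{admissible} if all coefficients of $\mu$ lie in $[-\tau,\tau]$ and $\|v-v^\circ\|\le\delta_1$. Here $v^\circ=(1-z,z,0)$ and $\delta_1$ is a small constant. We call $(v_0,v_1)$ the \emph{design part} of $\lambda$, and put $f_\lambda=v_0+v_1$ and $P_\lambda=v_1/f_\lambda$.

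Fix a Borel function $\vartheta(\xi)$ with $|\vartheta|\le\varrho$. Let $\psi_\lambda=\vartheta f_\lambda\,g_1(P_\lambda)$, so that $\|\psi_\lambda\|\le C\varrho$. For $\sigma\in\{-1,0,1\}$ and $0\le q\le M$, set
\[
p_\lambda^\sigma(o)=G_\mu[v](o)+\sigma yd\,\psi_\lambda(\xi,z),\qquad
\sL_\lambda^\sigma(o_1,\dots,o_q)=\prod_{i\le q}p_\lambda^\sigma(o_i).
\]
For small $\delta_1$ and $\tau$, we have $u_0/2\le p_\lambda^\sigma\le2$ and $1/2\le f_\lambda\le3/2$.

\begin{lemma}\label{lem:embed}
If $\delta_1$ and $\tau$ are small, the law proportional to $p_\lambda^\sigma$ satisfies Assumption~\ref{ass:mte} with outcome means $\mu_0,\mu_1$ and $\MTE=\mu_1-\mu_0+\sigma\vartheta\eta_1$. For large $C_0$ it also satisfies (c) and (d).
\end{lemma}

\begin{proof}
The propensity score is $P=P_\lambda$, and $\|P-z\|\le C\delta_1$. This gives (d) with $P_0=z$. It also gives (c), by continuity and the choice of $u_0$. Further, $z\mapsto P$ is increasing with slope in $[1/2,2]$, and its range lies in $[u_0/2,1-u_0/2]$. We can thus write $\tau v_2/f_\lambda=\Omega(\xi,P)$, where $\Omega(\xi,\cdot)$ is extended linearly beyond the range of $P$ so as to vanish at $0$ and $1$. The function $\Omega(\xi,\cdot)$ is $C\tau$-Lipschitz.

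Given $(\xi,U_D=u)$, draw $Y(0),Y(1)\in\{-1,1\}$ independently of $z$, with respective means
\[
\mu_0(\xi)+\partial_u\Omega(\xi,u),\qquad \mu_1(\xi)+\partial_u\Omega(\xi,u)+\sigma\vartheta(\xi)\eta_1(u).
\]
These lie in $[-1,1]$, and they give the stated outcome means and MTE. Integrating over $u$,
\[
\E[YD\mid\xi,z]=P\mu_1+\Omega+\sigma\vartheta g_1(P),\qquad \E[Y(1-D)\mid\xi,z]=(1-P)\mu_0-\Omega .
\]
The same formulas hold under $p_\lambda^\sigma$. Together with $P$, they determine the conditional law of the binary pair $(Y,D)$.
\end{proof}

\noindent\emph{Cutoffs.}
We use two symmetric functions $\zeta(\xi_1,\dots,\xi_q)\in[0,1]$. \emph{Cutoff I} is $\zeta=\one\{q\le2\}$, and with it we set $t=1$.

For \emph{cutoff II}, let $t\in(0,1)$. Take a smooth, radial, nonincreasing function $\chi_0$ on $\mathbb R^K$ that equals one for $|w|\le\sqrt K$ and zero for $|w|\ge2\sqrt K$. Put $\chi(w)=\chi_0(w)-\chi_0(2w)$. Then $\sum_r\chi(w/r)=1$ for $0<|w|\le\sqrt K$, where $r$ runs over $1,\frac12,\frac14,\dots$. A \emph{pattern} assigns such a number $r_{ij}=r_{ji}$ to each pair of indices. It is \emph{good} if $\prod_{j\ne i}r_{ij}\ge t^2$ for every $i$. Define
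\[
\zeta=\sum_{\text{good patterns}}\ \prod_{i<j}\chi\big((\xi_i-\xi_j)/r_{ij}\big).
\]
There are at most $C\{1+\log(1/t)\}^{M^2}$ good patterns. If $\zeta<1$, then $\prod_{j\ne i}|\xi_i-\xi_j|\le Ct^2$ for some $i$. The function $\prod_{j\ne i}|\xi_i-\xi_j|^{-K(1-\kappa)}$ is integrable, so Markov's inequality gives
\begin{equation}\label{eq:bad}
|\{\zeta<1\}|\le Ct^{2K(1-\kappa)} .
\end{equation}

\begin{lemma}\label{lem:signed}
Take either cutoff, and suppose that $\varrho\le c\,\tau t\{1+\log(1/t)\}^{-M^2}$ for a small enough $c$. For each admissible $\lambda$ and $\sigma=\pm1$, there is a countably supported signed measure $\sA_\sigma(\lambda,\cdot)$ on admissible parameters, of total variation at most $1/4$, such that for all $q\le M$
\begin{equation}\label{eq:signed}
\int\sL^0_{\lambda'}\,\sA_\sigma(\lambda,d\lambda')=\zeta\cdot(\sL^\sigma_\lambda-\sL^0_\lambda).
\end{equation}
The marginal of $\sA_\sigma(\lambda,\cdot)$ on the design part is zero.
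\end{lemma}

\begin{proof}
Let $F$ be a function of $q$ observations, where $1\le q\le M$. Say that $F$ has \emph{cost} at most $x$ if, for some countably supported signed measure of total variation at most $x$, the integral of $\sL^0_{\lambda'}$ equals the symmetrization of $F$ on $q$-tuples and vanishes on tuples of every other length up to $M$. Cost is countably subadditive. The right side of \eqref{eq:signed} is symmetric and vanishes for $q=0$. We bound its cost for each $q\ge1$.

\emph{Step 1: Products.} For admissible $\mu$ and any $v^1,\dots,v^q\in\mathcal A^3$, we claim that $\prod_iG_\mu[v^i](o_i)$ has cost at most $C\prod_i\|v^i\|$. We may assume that each $\|v^i\|=1$. The vector $v(x)=(1+x_0)v^\circ+\sum_ix_iv^i$ is admissible when $x$ lies in a small cube around zero. On $q'$-tuples, $\sL^0_{(v(x),\mu)}$ is a polynomial in $x$ of degree at most $M$.

Apply $\partial_{x_1}\cdots\partial_{x_q}$ to this polynomial at $x=(-1,0,\dots,0)$. The result is zero if $q'\ne q$, and it is $q!$ times the symmetrized product if $q'=q$. By Lagrange interpolation, this functional is a fixed finite linear combination of evaluations at points of the small cube. The claim follows.

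\emph{Step 2: Derivatives and multipliers.} The product in Step 1 is a polynomial of degree at most $M$ in the coefficients of $\mu$, each of which ranges over $[-\tau,\tau]$. By Lagrange interpolation again, any partial derivative of order $j\le M$ in these coefficients has cost at most $C\tau^{-j}\prod_i\|v^i\|$.

Say that $H(\xi_1,\dots,\xi_q)$ has \emph{weight} at most $x$ if $H=\sum_lx_l\prod_iu_{li}(\xi_i)$ with $|u_{li}|\le1$ and $\sum_l|x_l|\le x$. Weight is submultiplicative. Since $u(\xi)G_\mu[v]=G_\mu[uv]$, multiplying one of the above derivatives by $H$ multiplies the bound on its cost by at most the weight of $H$.

If $\Psi$ is smooth with compact support, then $\Psi((\xi_i-\xi_j)/r)$ has weight bounded uniformly in $r\le1$. To see this, periodize $\Psi(\cdot/r)$ with a large fixed period. Its Fourier coefficients are proportional to $r^K\hat\Psi(r\,\cdot)$ on a fixed lattice, so they are absolutely summable uniformly in $r$. Each sinusoid in $\xi_i-\xi_j$ is a sum of two products of sinusoids.

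\emph{Step 3: Choosing arms.} Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb R^3$. Expand $\sL^\sigma_\lambda-\sL^0_\lambda$ into a bounded number of products. In each product, the indices in a nonempty set $T$ carry the factor $\sigma yd\,\psi_\lambda$. Every other index carries a factor $G_\mu[v_a\mathbf e_a]$ with $a\in\{0,1,2\}$. Such an index is said to be \emph{in arm} $a$ if $a\in\{0,1\}$, and in no arm if $a=2$.

Consider cutoff II, and fix one product and one good pattern. Assign the indices of $T$ to arms so as to maximize the product of the $r_{ij}$ over pairs that share an arm. Moving $i\in T$ to the other arm cannot increase this product. So the product of $r_{ij}$ over the other members of the arm of $i$ is at least the product over the opposite arm. The pattern is good and each $r_{ij}\le1$, so
\begin{equation}\label{eq:arm}
\prod_{j\ne i\text{ in the arm of }i}r_{ij}\ \ge\ t\qquad(i\in T).
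\end{equation}
For each $i\in T$ assigned to arm $0$, substitute the identity
\[
yd\,\psi_\lambda=y\one\{d=0\}\psi_\lambda+G_\mu[\tau^{-1}\psi_\lambda\mathbf e_2]
\]
and expand again. Up to sign, each resulting product has a set $T'\subset T$ of indices $i$ with factor $y\one\{d=a_i\}\psi_\lambda$, where $a_i$ is the arm of $i$. The indices of $T\setminus T'$ have factor $G_\mu[\tau^{-1}\psi_\lambda\mathbf e_2]$ and leave their arm, which preserves \eqref{eq:arm}.

\emph{Step 4: Interpolation.} For $i\in T'$, define the polynomial
\[
H_i(\xi)=\prod_{j\ne i\text{ in arm }a_i}\frac{(\xi-\xi_j)^\top(\xi_i-\xi_j)}{|\xi_i-\xi_j|^2}.
\]
It equals one at $\xi_i$ and zero at the other points of that arm. Replace the factor of each $i\in T'$ by $G_\mu[\psi_\lambda\mathbf e_{a_i}]$, which gives a product of the form in Step 1. Differentiate this product once for each $i\in T'$, in the direction that adds $H_i$ to $\mu_{a_i}$. At the configuration $(\xi_1,\dots,\xi_q)$, the $i$th direction changes only the $i$th factor. The derivative is therefore exactly the product obtained in Step 3.

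Expand the directions in monomials, and multiply by the term of $\zeta$ that belongs to the pattern. We get a bounded number of partial derivatives of order $|T'|$. Each is multiplied by that term of $\zeta$ and by one coefficient of each $H_i$. Where the term of $\zeta$ is nonzero,
\[
\frac{\xi_i-\xi_j}{|\xi_i-\xi_j|^2}=r_{ij}^{-1}\,\Psi\Big(\frac{\xi_i-\xi_j}{r_{ij}}\Big),
\]
for a fixed smooth, compactly supported $\Psi$ that equals $w/|w|^2$ on the support of $\chi$. By Step 2 and \eqref{eq:arm}, each multiplier has weight at most $Ct^{-|T'|}$. The cost of the product, multiplied by the term of $\zeta$, is thus at most
\[
C\,t^{-|T'|}\,\tau^{-|T'|}\,\varrho^{|T'|}\,(\varrho/\tau)^{|T|-|T'|}\le C\varrho/(\tau t).
\]
For cutoff I we have $q\le2$. Each $i\in T$ can then be given an arm of its own, so $H_i=1$ and the same bound holds with $t=1$.

\emph{Step 5: The design marginal.} Sum over products, patterns and $q$. By the condition on $\varrho$, we obtain \eqref{eq:signed} with a measure of total variation at most $1/8$. Subtract from this measure its image under $(v,\mu)\mapsto((v_0,v_1,0),0)$. This map replaces $\sL^0$ by its average over the signs $y_1,\dots,y_q$, and the corresponding average of the right side of \eqref{eq:signed} is zero. So \eqref{eq:signed} still holds, the design marginal becomes zero, and the total variation is at most $1/4$.
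\end{proof}

For a measure $\Pi$ on admissible parameters, write $\Pi\sL=\int\sL_\lambda\,\Pi(d\lambda)$.

\begin{lemma}\label{lem:priors}
Under the conditions of Lemma~\ref{lem:signed}, there are countably supported priors $\Pi_{-1},\Pi_0,\Pi_1$ with the same design marginal such that, for $\sigma=\pm1$ and $q\le M$,
\[
\frac{\Pi_\sigma\sL^\sigma}{\Pi_0\sL^0}=1+\sigma R_1+R_2,\qquad |R_1|\le C\varrho\,\one\{\zeta<1\},\qquad|R_2|\le C\varrho\tau\,\one\{\zeta<1\},
\]
where $R_1$ and $R_2$ do not depend on $\sigma$.
\end{lemma}

\begin{proof}
View $\sA_\sigma$ as a matrix whose rows have countable support and $\ell^1$ norm at most $1/4$. Then $(\mathrm{Id}+\sA_\sigma)^{-1}=\mathrm{Id}+\sB_\sigma$, where $\sB_\sigma=\sum_{j\ge1}(-\sA_\sigma)^j$. The rows of $\sB_\sigma$ have norm at most $1/3$ and zero design marginal.

Let $\Pi_0$ be any row of $\sum_{j\ge0}(|\sB_1|+|\sB_{-1}|)^j$, normalized to have mass one; absolute values are taken entrywise. The series converges, and $\Pi_0|\sB_\sigma|\le\Pi_0$. Hence $\Pi_\sigma=\Pi_0(\mathrm{Id}+\sB_\sigma)$ is a probability measure with the same design marginal as $\Pi_0$. Since $\Pi_\sigma(\mathrm{Id}+\sA_\sigma)=\Pi_0$, equation \eqref{eq:signed} gives
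\[
\Pi_\sigma\sL^\sigma-\Pi_0\sL^0=(1-\zeta)\,\Pi_\sigma(\sL^\sigma-\sL^0).
\]
Because $\varrho\le\tau$,
\[
\sL_\lambda^\sigma-\sL_\lambda^0=\sigma\sum_iy_id_i\,\psi_\lambda(\xi_i,z_i)\prod_{j\ne i}v_{d_j}(\xi_j,z_j)+O(\varrho\tau).
\]
The sum is $O(\varrho)$ and depends only on the design part, so its integral is the same under $\Pi_1$ and $\Pi_{-1}$. Divide by $\Pi_0\sL^0\ge(u_0/2)^M$, and take odd and even parts in $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a mixture of null laws and a mixture of alternatives whose total variation distance is eventually below $\kappa$.

\emph{Step 1: The signal.} Take dyadic bins of side $h\asymp\rho_n^{1/s}$ with corners $x_j$. There are $Q\asymp\rho_n^{-4\nu}\le n^{2/3}$ of them. Let $0\le\varphi\le1$ be smooth, supported in the open unit cube, and equal to one on $[\frac14,\frac12]^K$. Let all coordinates of $\theta$ but the first be zero, and put
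\[
\theta_1(x)=\varrho\sum_j\sigma_j\,\varphi\big((x-x_j)/h\big),
\]
with independent uniform signs $\sigma_j$. If $s=\infty$, use one bin and $\theta_1=\varrho\sigma_1$. Take $\varrho=c_1\rho_n$ in the first and third regimes, and $\varrho=c_1\rho_nn^{-\kappa}$ in the second. For small $c_1$, $\theta_1\in\mathcal C^s$.

\emph{Step 2: The first regime.} Use Lemma~\ref{lem:embed} on the whole cube with $\lambda=(v^\circ,0)$. Then $X$ is uniform and $\E|\theta(X)|^2\ge c\varrho^2$. The likelihood ratio of one observation against $\theta=0$ is $1+yd\,\theta_1(x)g_1(z)/z$. Let $\sigma'$ be an independent copy of the signs. For some $0\le a\le C\varrho^2/Q$, the chi-squared divergence of the mixture satisfies
\[
1+\chi^2=\E\Big(1+a\sum_j\sigma_j\sigma_j'\Big)^n\le\exp(n^2a^2Q/2)\le\exp(Cc_1^4).
\]
Choosing $c_1$ small proves the theorem in this regime.

\emph{Step 3: Assembling cells in the other regimes.} Choose a dyadic $\ell$ and a cutoff as follows.
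\begin{itemize}
\item In the third regime, take $\ell\asymp\rho_n^{1/\beta}$ and cutoff I.
\item In the second regime, take $\ell^K\asymp n^{-1-\kappa}$ and cutoff II with $t=\rho_nn^{\beta/K}$.
\end{itemize}
Since $\gamma>\beta/K$, in both cases $n\ell^K$ tends to zero at a polynomial rate. Fix $M$ so that $n(n\ell^K)^M\to0$. Put $\tau=c_2\ell^\beta$, with $c_2$ small. The condition of Lemma~\ref{lem:signed} holds in the third regime when $c_1$ is small. It holds in the second for large $n$, because $\tau t\asymp\rho_nn^{-\kappa\beta/K}$ and $\beta/K<1/2$.

In each cell of side $\ell$, let $X$ be supported on the dyadic subcube in relative position $[\frac14,\frac12]^K$, and let $\xi$ be the rescaled coordinate of this subcube. Give the cell an admissible parameter $\lambda$ and the measure $\ell^Kp_\lambda^\sigma$, with $\vartheta=|\theta_1|$. Here $\sigma=0$ under the null, and $\sigma$ is the sign of the surrounding bin under the alternative. Normalize the sum over cells, whose mass lies in $[1/2,3/2]$, to a probability law.

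The density of $X$ on the subcubes lies between $4^K/3$ and $3\cdot4^K$, so Assumption~\ref{ass:design}(i) holds for large $C_0$. Extend the polynomials $\mu_d$ to the whole cell and multiply them by the rescaled $\varphi$. For small $c_2$, the resulting global functions $\mu_0$ and $\Delta$ lie in $\mathcal C^\beta$. Since $h/\ell\to\infty$, we have $\E|\theta(X)|^2\ge c\varrho^2$ under the alternative. By Lemma~\ref{lem:embed}, the null laws lie in $\cP_0\cap\cP_1(0)$ and the alternatives lie in $\cP_1(c\varrho)$.

\emph{Step 4: Poisson sampling.} Suppose that we observe a Poisson process whose intensity is $4n$ times the unnormalized measure. With probability tending to one it has at least $n$ points, and $n$ of them chosen in random order are an i.i.d.\ sample from the normalized law. It therefore suffices to bound the distance between mixtures in the Poisson experiment.

Given the signs, draw the cell parameters independently, from the priors proportional to $\exp(4n\ell^K\int f_\lambda)\,\Pi_\sigma(d\lambda)$. The exponential cancels the factor $\exp(-4n\ell^K\int f_\lambda)$ in the Poisson likelihood. The design marginals agree, so neither the normalizing constant nor the law of the number of points in the cell depends on $\sigma$. The likelihood ratio of the cell is thus $\Pi_\sigma\sL^\sigma/\Pi_0\sL^0$.

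The probability that some cell has more than $M$ points is $O(n(n\ell^K)^M)=o(1)$. Condition on the complementary event. This preserves both the independence of the cells and their likelihood ratios. In particular, the functions $R_1$ and $R_2$ of Lemma~\ref{lem:priors} have mean zero under the null mixture, whose expectation we denote by $\E_0$.

The intensities are bounded by $Cn\ell^K$ times the reference measure. Hence each cell has $\zeta<1$ with null probability at most $C\mathcal N\ell^K$, where
\[
\mathcal N=n^3\ell^{2K}\asymp\rho_n^{-2-2\nu}\quad\text{(third regime)},\qquad
\mathcal N=nt^{2K(1-\kappa)}\le\rho_n^{-2-2\nu}n^{\kappa}\quad\text{(second regime)}.
\]
The second formula uses \eqref{eq:bad} and $nt^{2K}=\rho_n^{-2-2\nu}\ge1$.

\emph{Step 5: The divergence.} Let $a_j$, $b_j$ and $d_j$ be the sums, over the cells of bin $j$, of $\E_0R_1^2$, $\E_0R_1R_2$ and $\E_0R_2^2$. Then
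\[
a_j\le C\mathcal N\varrho^2/Q,\qquad\sum_jd_j\le C\mathcal N\varrho^2\tau^2,\qquad b_j^2\le a_jd_j .
\]
By independence of the cells, the inequality $1+x\le e^x$ and Hoeffding's lemma,
\[
1+\chi^2\le\prod_j\E\exp\big\{\sigma_j\sigma_j'a_j+(\sigma_j+\sigma_j')b_j+d_j\big\}\le\exp\sum_j\big(3a_j^2+d_j+2d_j^2\big).
\]
It remains to bound $\mathcal N^2\varrho^4/Q$ and $\mathcal N\varrho^2\tau^2$. In the third regime they are $O(c_1^4)$ and $O(\rho_n^{2-2\nu})=o(1)$. In the second regime they are $O(n^{-2\kappa})$ and $O(n^{2\nu\gamma-2\beta/K-\kappa})$. The last quantity tends to zero, because $\nu\le1/2$ and $\gamma\le3\beta/(2K)$.

For small $c_1$ and large $n$, the total variation distance between the two mixtures is therefore below $\kappa$. The average power of any test over the alternatives then exceeds its average rejection probability over the null laws by at most $\kappa$, which proves the theorem.
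\end{proof}

\end{document}
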